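# Sample Complexity of Stochastic Optimization for Almost Every Bounded Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

General bounds for sample average approximation require about $\epsilon^{-2}$ samples for accuracy $\epsilon$. Faster rates are normally obtained by assuming that the objective grows away from its minimizer. We show that such growth is automatic for almost every distribution. We fix a bounded cost function and any reference distribution. "Almost every" then refers to prevalence among densities bounded above and away from zero, and constants may depend on the density.

If the costs have polynomial uniform covering numbers, the exponent of $1/\epsilon$ is below 2 for almost every density. It is at most $\max\{1,2d/(d+2s)\}$ for costs that are $C^s$ in $x\in[0,1]^d$, and at most $2V/(V+1)$ for indicator costs of VC dimension $V$. For two-stage programs with $d$ bounded first-stage variables and finitely many recourse actions, it is at most $2d/(d+1)$, and at most 1 if the technology matrix is fixed. No method improves any of these four exponents over its class.

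When $s>d$, we obtain $O(\epsilon^{-1}\log\delta^{-1})$ samples at confidence $1-\delta$ for almost every density, without convexity, uniqueness or an interior optimum.

## 1 Introduction

A decision $x\in K$ incurs a cost $F(x,\omega)$ that depends on a random scenario $\omega\in\Omega$ with distribution $P$. The true objective and its sample average over independent draws $\omega^1,\dots,\omega^n$ are

$$f(x):=\mathbb{E}_P F(x,\omega),\qquad f_n(x):=\frac1n\sum_{i=1}^n F(x,\omega^i). \tag{1}$$

Throughout, $K$ and $\Omega$ are standard Borel spaces, and $F$ is bounded and jointly measurable. Write $F_x:=F(x,\cdot)$ and $z^*:=\inf f$. Let $x_n$ be any measurable choice with $f_n(x_n)\le\inf f_n+1/n$. The sample complexity and its exponent are

$$N(\epsilon,\delta):=\min\{N:\Pr[f(x_n)-z^*\ge\epsilon]\le\delta\text{ for all }n\ge N\},\qquad \theta(P):=\limsup_{\epsilon\to0}\frac{\log N(\epsilon,1/4)}{\log\epsilon^{-1}}. \tag{2}$$

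For the usual classes of costs, uniform convergence gives $\theta(P)\le2$ (Shapiro and Nemirovski, 2005). Armbruster (2007) showed that $N(\epsilon,\delta)=O(\epsilon^{-1}\log\delta^{-1})$ when $F$ is smooth and $f$ is quadratic around an interior optimum. He argued that this case is common, and proposed studying other classes of programs that beat $\epsilon^{-2}$.

Whether $f$ is quadratic depends on the unknown distribution. We therefore ask which exponent is guaranteed when $P$ is merely assumed not to be exceptional.

Fix any reference distribution $P_0$, which may be discrete, continuous or singular. A *density* is a function $p\in L^\infty(P_0)$ with positive essential infimum. It defines $dP=p\,dP_0/\int p\,dP_0$. The densities form an open subset of $L^\infty(P_0)$, where we use the standard substitute for Lebesgue null sets (Christensen, 1972; Hunt et al., 1992).

**Definition 1.** *A subset of $L^\infty(P_0)$ is shy if it lies in a Borel set $B$ with the following property: some random element $h$, with values in a compact set, satisfies $\Pr[p+h\in B]=0$ for every $p\in L^\infty(P_0)$. A statement holds for almost every density if the densities at which it fails form a shy set.*

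By conditioning, it is enough that the law of $h$ be tight. Shy sets have no interior and are closed under countable unions. In finite dimensions they are exactly the Lebesgue null sets.

We determine the exponent for four classes of programs.

| Cost function | Exponent |
|---|---|
| $C^s$ in $x\in K\subseteq[0,1]^d$ | $\max\{1,\ 2d/(d+2s)\}$ |
| indicators of a class of VC dimension $V$ | $2V/(V+1)$ |
| finite integer recourse, bounded $K\subset\mathbb{R}^d$ | $2d/(d+1)$ |
| the same, with a fixed technology matrix | $1$ |

Each entry bounds $\theta(P)$ for every program in the class, every $P_0$ and almost every density. Each class also contains a program and a $P_0$ for which no method has a smaller exponent almost everywhere.

**Motivating Example** Let $K=[0,1]$ and $F(x,\omega)=x^r-x\omega$, where $r\ge2$ is an integer and $\omega=\pm1$. If $\bar\omega$ is the sample mean, the exact sample minimizer is $(\bar\omega_+/r)^{1/(r-1)}$. When $\mathbb{E}\,\omega=0$, its excess cost is $(\bar\omega_+/r)^{r/(r-1)}$, so $\theta(P)=2-2/r$. Smoothness alone therefore guarantees no exponent below 2. For every other value of $\mathbb{E}\,\omega$, however, $f$ grows at least quadratically and $\theta(P)\le1$.

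Something similar happens whenever $\Omega$ is finite. The optimal value is concave in the scenario probabilities, so by Alexandrov's theorem it is twice differentiable almost everywhere. At such points the excess cost grows at least quadratically in the vector $F_x$. The table shows that this conclusion can fail when there are infinitely many scenarios, and identifies what replaces it.

**Paper Overview** Section 2 proves a dimension-free estimate on the near-optimal solutions of a randomly perturbed problem. Section 3 states the upper bounds, and section 4 applies them to integer recourse. Section 5 proves the matching lower bounds, and section 6 discusses limitations. The two main upper bounds are proved in the appendix.

## 2 Near-Optimal Solutions

A random linear perturbation tends to isolate the optimum. For finite feasible sets this is the isolation lemma (Mulmuley et al., 1987; Beier and Vöcking, 2006). Drusvyatskiy et al. (2016) study generic linear perturbations in $\mathbb{R}^d$, and Areces et al. (2026) use random tilts to find stationary points of stochastic programs.

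A change of density is also a linear perturbation, but it acts on the infinite-dimensional vector $F_x$. We thus need an estimate that is free of the dimension. Like Stein and Strömberg (1983), we obtain one by applying the maximal ergodic theorem to a semigroup. The form we need is the following (Garsia, 1965). If $\mathcal P$ is a Markov operator preserving a probability measure and $u$ is integrable, then

$$\Pr\Big[\sup_{k\ge1}\frac1k\sum_{i=0}^{k-1}\mathcal P^iu>\lambda\Big]\le\frac{\mathbb{E}\,u_+}{\lambda}. \tag{3}$$

Below, $g,g',g''$ are independent sequences of standard normal variables, and $|\cdot|$ is the norm of $\ell^2$ or $\mathbb{R}^k$.

**Lemma 2.** *Let $X$ be countable, $f^0:X\to\mathbb{R}$ bounded, and $\Sigma$ a positive semidefinite trace-class operator on $\ell^2$ or $\mathbb{R}^k$. Let the vectors $a(x)$ satisfy $\mathbb{E}\sup_x|\langle g,a(x)\rangle|\le w<\infty$. Define*

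$$f^g(x):=f^0(x)+\langle g,\Sigma a(x)\rangle,\qquad S(\epsilon):=\{x:f^g(x)<\inf f^g+\epsilon\},$$

$$\Gamma(\epsilon):=\mathbb{E}_{g'}\sup_{x\in S(\epsilon)}\langle g',\Sigma^{1/2}a(x)\rangle.$$

*For any $\lambda>0$, with probability at least $1-40w/\lambda$, we have for all $\epsilon>0$ and all $x,y\in S(\epsilon)$,*

$$\Gamma(\epsilon)^2\le\lambda\epsilon\qquad\text{and}\qquad|\Sigma^{1/2}(a(x)-a(y))|^2\le2\pi\lambda\epsilon. \tag{4}$$

*Proof.* Change basis and discard the kernel of $\Sigma$, which preserves the bound $w$. Then $\Sigma$ is diagonal with entries $\sigma_1\ge\sigma_2\ge\dots>0$. Let

$$G:=\sup_{k,x}\Big|\sum_{i\le k}g_ia_i(x)\Big|.$$

Lévy's inequality gives $\mathbb{E}\,G\le2w$. Summation by parts gives $|\langle g,Da(x)\rangle|\le G$ for every diagonal $D$ with nonincreasing entries in $[0,1]$. In particular, $\varphi(g):=-\inf f^g$ is integrable.

Put $U_t:=e^{-t\Sigma^{-1}}$ and $U'_t:=(I-U_t^2)^{1/2}$. The Ornstein–Uhlenbeck operators

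$$\mathcal P_t\varphi(g):=\mathbb{E}_{g'}\varphi(U_tg+U'_tg')$$

form a semigroup that preserves the law of $g$. Define

$$\Phi_t:=\mathbb{E}_{g'}\sup_x\big[-f^g(x)+\langle g',U'_t\Sigma a(x)\rangle\big]-\varphi(g)\ \ge0.$$

The entries of $\Sigma(I-U_t)/t$ are nonincreasing and lie in $[0,1]$. Hence $|f^{U_tg}-f^g|\le tG$, and by the symmetry of $g'$,

$$|\mathcal P_t\varphi-\varphi-\Phi_t|\le tG. \tag{5}$$

Thus $u_t:=(\mathcal P_t\varphi-\varphi)/t$ is at least $-G$. Since it has mean zero, $\mathbb{E}(u_t)_+\le2w$.

By telescoping, $k^{-1}\sum_{i<k}\mathcal P_t^iu_t=u_{kt}$. Apply (3) with $t=2^{-j}$ and let $j\to\infty$. The supremum $B$ of $u_t$ over positive dyadic rationals then satisfies $\Pr[B>\lambda]\le2w/\lambda$. For all such $t$, (5) gives $\Phi_t\le t(B+G)$.

The inequality $y\le1-e^{-2y}+y^2$, valid for $y\ge0$, gives $t\Sigma\preceq(U'_t\Sigma)^2+t^2I$. So $U'_t\Sigma g'+tg''$ is distributed as $\sqrt t\,\Sigma^{1/2}g'$ plus an independent centered Gaussian sequence. By Jensen's inequality,

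$$\sqrt t\,\Gamma(\epsilon)-\epsilon\le\mathbb{E}_{g'}\sup_x\big[-f^g(x)+\sqrt t\,\langle g',\Sigma^{1/2}a(x)\rangle\big]-\varphi(g)\le\Phi_t+tw\le t(B+G+w).$$

Optimizing over dyadic $t$ yields $\Gamma(\epsilon)^2\le4(B+G+w)\epsilon$. Moreover,

$$\Pr[4(B+G+w)>\lambda]\le\Pr[B>\lambda/8]+\Pr[G+w>\lambda/8]\le\frac{16w}{\lambda}+\frac{24w}{\lambda}.$$

The second inequality in (4) follows from the first, because centered jointly normal $Y,Z$ satisfy $\mathbb{E}\max(Y,Z)=(\operatorname{Var}(Y-Z)/2\pi)^{1/2}$. □

## 3 Bounds

Known fast rates rest on a hypothesis about the behavior of $f$ near its minimum. In stochastic programming it is curvature, growth or smooth dependence of the solution on perturbations (Armbruster, 2007; Bartl and Mendelson, 2022; Davis et al., 2024). In learning theory it is a margin condition, which bounds the variance of $F_x-F_y$ for near-optimal $x,y$ (Tsybakov, 2004; Massart and Nédélec, 2006). For squared loss, Mendelson (2008) derives such a condition when the target stays away from targets with several best approximations. Without such a hypothesis, Hanneke and Xu (2025) show that over an infinite VC class the best rate that empirical minimization attains for all fixed distributions is $o(n^{-1/2})$.

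The theorems below make assumptions only about $F$. Write $s=k+\beta$ with $k$ an integer and $0<\beta\le1$. We call $F$ *$s$-smooth in $x$* if $K\subseteq[0,1]^d$ and $F$ extends measurably to $\mathbb{R}^d\times\Omega$ so that, uniformly in $\omega$, its $x$-derivatives up to order $k$ are bounded and those of order $k$ are $\beta$-Hölder. We define *$s$-smooth in $\omega$* symmetrically, with $\Omega=[0,1]^m$.

**Theorem 3.** *Suppose $F$ is $s$-smooth in $x$ with $s>d$, or $s$-smooth in $\omega$ with $s>m$. Then for every $P_0$ and almost every density there is a constant $C$ such that*

$$N(\epsilon,\delta)\le C\epsilon^{-1}\log\delta^{-1}\qquad(0<\epsilon,\delta\le1/2). \tag{6}$$

In the second case the decision may be discrete or infinite-dimensional, and $F$ need not be continuous in it.

For rougher costs we use two conditions. Each must hold for every probability measure $Q$ on $\Omega$, with a constant $A$ independent of $Q$.

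- **(C)** For $0<r\le1$, the set $\{F_x\}$ can be covered by $(A/r)^\nu$ balls of radius $r$ in $L^2(Q)$.
- **(W)** For $k\ge1$, some subspace of $L^2(Q)$ of dimension at most $k$ is within distance $Ak^{-\alpha}$ of every $F_x$.

Taking the span of the centers of the balls shows that (C) implies (W) with $\alpha=\min\{1/2,1/\nu\}$. Hence (C) alone gives an exponent below 2 in the next theorem.

**Theorem 4.** *Suppose (C) and (W) hold with $0<\alpha\le1/2$, and let $\theta:=2/(1+2\alpha)$. Then for every $P_0$ and almost every density there is a constant $C$ such that, for $0<\epsilon,\delta\le1/2$,*

$$\mathbb{E}_P(F_x-F_y)^2\le C\epsilon^{2-\theta}\log^6\epsilon^{-1}\qquad\text{whenever }f(x),f(y)<z^*+\epsilon, \tag{7}$$

*and*

$$N(\epsilon,\delta)\le C\epsilon^{-\theta}\,\log^6\frac1\epsilon\,\log\frac1{\epsilon\delta}. \tag{8}$$

**Corollary 5.** *For every $P_0$ and almost every density the following hold.*

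*(a) If $F$ is $s$-smooth in $x$, then $\theta(P)\le\max\{1,2d/(d+2s)\}$.*

*(b) If the $F_x$ are indicators of a class of VC dimension at most $V$, where $V\ge1$, then $\theta(P)\le2V/(V+1)$.*

*Proof.* (a) Hölder continuity in $x$ gives (C). Take a grid of mesh $\eta$ in $[0,1]^d$. By Taylor's theorem, every $F_x$ is uniformly within $O(\eta^s)$ of the span of the derivatives of $F$ at the grid points. This span has dimension $O(\eta^{-d})$, so (W) holds with $\alpha=\min\{1/2,s/d\}$.

(b) By Haussler (1995), (C) holds with $\nu=2V$. □

Part (b) covers classification with 0–1 loss. There, (7) says that every VC class satisfies a margin condition for almost every density. The exponent $2V/(V+1)$ also arises in discrepancy theory, in the size of a carefully chosen point set that approximates all the probabilities within $\epsilon$ (Matoušek, 1999). For optimization, an independent sample attains this exponent for almost every density.

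## 4 Integer Recourse Example

Consider the two-stage cost

$$F(x,\omega)=c^\top x+\min\{\tilde c^\top y:\ y\in Y,\ Tx+Wy\le b\}. \tag{9}$$

Here $K\subset\mathbb{R}^d$ is bounded and $Y$ is a finite set of integer vectors. The data $(c,\tilde c,T,W,b)$ depend on $\omega$. We assume that $c$ and $\tilde c$ are bounded and that the second stage is always feasible. The cost is generally discontinuous in $x$. Krätschmer (2021) studies sample minimizers of such programs under regularity assumptions on the distribution.

**Corollary 6.** *For the cost (9), every $P_0$ and almost every density, $\theta(P)\le2d/(d+1)$. If $T$ does not depend on $\omega$, then $\theta(P)\le1$ for almost every density.*

*Proof.* The minimum in (9) is a multilinear polynomial, with bounded random coefficients, in the indicators $\mathbf 1\{Tx\le b-Wy\}$, $y\in Y$. A product of these indicators has the form $\mathbf 1\{Tx\le v(\omega)\}$. Finite sums and multiplication by fixed bounded functions preserve (C) with some $\nu$, and (W) with the same $\alpha$. The term $c^\top x$ is finite-dimensional. So it suffices to treat the functions $\mathbf 1\{Tx\le v\}$.

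On $n$ scenarios these functions take $O(n^d)$ patterns, because the patterns are determined by $O(n)$ hyperplanes in $\mathbb{R}^d$. Haussler's packing lemma (Matoušek, 1999, lemma 5.14) then gives (C) for every $\nu>2d$. Theorem 4 and a countable union of shy sets prove the first claim.

Now let $T$ be fixed, with $r$ rows. The functions are then indicators of orthants $\{v\ge z\}$, $z\in\mathbb{R}^r$. We use their dyadic factorization, as in Matoušek et al. (2020).

Fix $Q$ and $k=2^J$. In each coordinate choose at most $k$ half-lines so that every half-line $\{v_i\ge z_i\}$ is within $Q$-measure $1/k$ of a chosen one. Group the intervals between their endpoints into dyadic blocks. Each chosen half-line is a disjoint union of at most $J+1$ blocks, and each point lies in at most $J+1$ blocks. Taking products, every orthant indicator is within $(r/k)^{1/2}$ in $L^2(Q)$ of a function $\langle a(z),\psi(\omega)\rangle$ with $|a|^2,|\psi|^2\le(J+1)^r$.

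The map $a\mapsto\langle a,\psi\rangle$ has squared Hilbert–Schmidt norm at most $(J+1)^r$. Keeping its top $k$ singular directions therefore adds an error of at most $(J+1)^rk^{-1/2}$. So (W) holds for every $\alpha<1/2$, which proves the second claim. □

## 5 Lower Bounds

A *method* is any sequence of measurable, possibly randomized, maps from $n$ samples to a decision. It may depend on $F$ and $P_0$. We define its $N$ and $\theta(P)$ by (2).

**Theorem 7.** *Take any row of the table in section 1, with $d,V\ge1$ and $s>0$, and let $\theta$ be its exponent. There are a program in that class, with $K$ compact, and a reference distribution $P_0$ such that, for every method, the set of densities with $\theta(P)\ge\theta$ is not shy.*

The construction nests hard problems of increasing size, as in Antos and Lugosi (1998). We must also defeat every possible witness $h$ in definition 1. This is possible because a bounded function cannot correlate with many nearly orthogonal cost vectors at once.

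An *$(M,\kappa)$-system* consists of $M\ge2$ functions $\phi_1,\dots,\phi_M$ on a finite probability space $\Xi$. They take values in $\{0,\pm1\}$, have equal means, and satisfy in $L^2(\Xi)$

$$\|\phi_i\|^2=\kappa>0,\qquad|\langle\phi_i,\phi_k\rangle|\le\frac\kappa{10}\ \ (i\ne k),\qquad\Big\|\sum y_i\phi_i\Big\|^2\le2\kappa|y|^2\ \text{ if }\sum y_i=0. \tag{10}$$

Choose an $(M_j,\kappa_j)$-system $(\phi^j_i)$ on $\Xi_j$ for each level $j\ge1$. A decision is a path $x=(i_1,i_2,\dots)$ with $1\le i_j\le M_j$. A node of level $j$ is an initial segment $v=(i_1,\dots,i_{j-1})$, and there are $L_j:=M_1\cdots M_{j-1}$ such nodes. A scenario is a pair $(v,\xi)$ with $\xi\in\Xi_j$. Given amplitudes $A_j\in(0,1]$, set

$$F(x,(v,\xi)):=-A_j\,\mathbf 1\{x\text{ begins with }v\}\,\phi^j_{i_j}(\xi). \tag{11}$$

The measure $P_0$ gives each node of level $j$ a mass $\mu_j>0$, distributed according to $\Xi_j$. Any remaining mass goes to a scenario of cost zero.

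**Lemma 8.** *Put*

$$\tau_j:=\frac1{100}\min\Big\{1,\Big(\frac{L_j}{\kappa_jM_j}\Big)^{1/2}\Big\},\qquad\epsilon_j:=\frac{A_j\mu_j\tau_j\kappa_j}3,\qquad n_j:=\Big\lfloor\frac{M_j}{L_j^2\mu_j}\Big\rfloor.$$

*Suppose $\sum L_j\mu_j\le1$, $\mu_{j+1}\le\epsilon_j/7$ and $n_j\ge1$. Then for every method, the densities for which $N(\epsilon_j,1/4)>n_j$ infinitely often do not form a shy set.*

*Proof.* Let $E$ be the set of densities for which, for infinitely many $j$, the excess cost after $n_j$ samples is at least $\epsilon_j$ with probability above $1/4$. Suppose $E$ is shy, with witness $h$. By conditioning on a small ball and translating, we may assume $\|h\|_\infty\le\eta:=1/2000$.

For each level draw a uniform ordered pair $(\phi,\phi')$ of distinct members of its system and a uniform sign $\sigma_j$. Make all these draws independent of each other and of $h$. On every node of level $j$ put

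$$u:=\tfrac14(\phi+\phi')+\sigma_j\tau_j(\phi-\phi'),$$

and put $u:=0$ on the extra scenario. Then $p:=1+u+h$ takes values in $[0.49,1.51]$. The space $\Omega$ is countable, and membership in $E$ is measurable for the product $\sigma$-field on such functions. So Fubini's theorem gives $\Pr[p\in E]=0$. We show that this probability is at least $1/5$.

Fix a level $j$ and drop its index. Call $\phi$ *favored* if $\sigma=1$, and call $\phi'$ favored otherwise. Let $h_v$ be the restriction of $h$ to node $v$, and let $\zeta_v:=\langle h_v,\phi-\phi'\rangle$. We claim that with probability at least $0.92$,

$$|\zeta_v|\le\tau\kappa/2\quad\text{at all }L\text{ nodes of this level}. \tag{12}$$

If $\tau=1/100$ this always holds, since $|\zeta_v|\le2\eta\kappa$. Otherwise, fix $h$ and let $y$ be the vector $(\langle h_v,\phi_i\rangle)_i$ minus its average. By (10),

$$|y|^2=\Big\langle h_v,\sum y_i\phi_i\Big\rangle\le\eta\sqrt{2\kappa}\,|y|.$$

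Hence $\mathbb{E}\,\zeta_v^2=2|y|^2/(M-1)\le8\kappa\eta^2/M$. By Chebyshev's inequality and a union bound, (12) fails with probability at most $32L\eta^2/(\tau^2\kappa M)=0.08$.

Suppose (12) holds, and consider the rewards $\langle p(v,\cdot),\phi_i\rangle$ at any node $v$. The favored function beats the other member of the pair by at least $\tau\|\phi-\phi'\|^2-|\zeta_v|\ge\tau\kappa$. It beats every remaining function by at least $(0.225-0.05-2\eta)\kappa\ge\tau\kappa$.

If a path has a different index at level $j$, switch that index to the favored one. This lowers the level-$j$ part of $\int F_x\,p\,dP_0$ by at least $3\epsilon_j$. Earlier levels are unaffected, and later levels change by at most $2\cdot1.51\sum_{i>j}\mu_i\le\epsilon_j$. Since $\int p\,dP_0\le1.51$, the original path has excess cost at least $\epsilon_j$.

The event (12) does not depend on $\sigma$. Fix $h$, all the pairs and all the other signs. The two values of $\sigma$ give densities of equal total mass. The $\chi^2$-divergence between the resulting distributions is at most

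$$\frac{4\tau^2\cdot2.2\,\kappa L\mu}{0.49^2}\le\frac{0.004\,L^2\mu}{M}.$$

By Pinsker's inequality, the laws of $n_j$ samples are within $0.05$ in total variation. So the method misses the favored index with probability at least $0.47$, averaged over $\sigma$.

Altogether, the excess cost is at least $\epsilon_j$ with probability at least $0.92\cdot0.47>0.4$. The conditional probability given $p$ therefore exceeds $1/4$ with probability at least $1/5$. This holds for every $j$, so Fatou's lemma gives $\Pr[p\in E]\ge1/5$. □

*Proof of theorem 7.* We choose the parameters level by level, in one of two ways.

First, suppose arbitrarily large systems are available, with $\kappa M$ bounded away from zero. Choose $\mu_j$ small enough for lemma 8. Then choose $M_j$ so large that $\mu_j$ and the quantities from earlier levels are $M_j^{o(1)}$. This gives

$$n_j=M_j^{1+o(1)},\qquad\epsilon_j=A_j(\kappa_j/M_j)^{1/2}M_j^{o(1)}. \tag{13}$$

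Second, use the singleton system $\phi_i(\xi)=\mathbf 1\{\xi=i\}$ on $2^d$ equally likely points at every level. Let $\mu_j$ decrease so fast that $n_j=\mu_j^{-1+o(1)}$ and $\epsilon_j=\mu_j^{1+o(1)}$. This gives exponent 1.

*VC classes.* Let $q\ge11$ be prime and give $\mathbb{F}_q^V$ the uniform measure. Take the indicators of the graphs of the $q^V$ affine maps $\mathbb{F}_q^{V-1}\to\mathbb{F}_q$. Each graph has measure $1/q$. Parallel graphs are disjoint, and other pairs meet in measure $q^{-2}$. For $\sum y_i=0$, summing over parallel classes $\mathcal C$ gives

$$\Big\|\sum y_i\phi_i\Big\|^2=\frac{|y|^2}q-\frac1{q^2}\sum_{\mathcal C}\Big(\sum_{i\in\mathcal C}y_i\Big)^2.$$

So this is a $(q^V,1/q)$-system. With $A_j=1$ and $q\to\infty$, (13) gives the exponent $2V/(V+1)$.

The costs $1+F_x$ are indicators, and we check their VC dimension through their complements. A shattered set lies along one path. It lies in a single node, because containing a deeper scenario determines membership of all shallower ones. Each of its scenarios imposes a linear equation on the $V$ coefficients of an affine map. If there are at least two, shattering forces these equations to be consistent and independent. So there are at most $V$.

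*Smooth costs.* Use the same systems with $q=11$ and $V\to\infty$ through multiples of $d$. Assign a cube of side $\ell_j$ to each node of level $j$, starting from $[0,1]^d$. Divide it into $M_j$ equal subcubes, and give each child the concentric cube of half the side of its subcube.

Let $b_{v,i}$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$. It equals 1 on the cube of child $i$ and is supported in the interior of that child's subcube. On $K=[0,1]^d$ set

$$F(x,(v,\xi)):=-\ell_{j+1}^s\sum_ib_{v,i}(x)\,\phi^j_i(\xi).$$

This cost is $s$-smooth in $x$. At the point determined by a path it equals (11) with $A_j=\ell_{j+1}^s$. At any point, the nonzero bumps lie along one path, and that path's point costs no more in any scenario. We may therefore assume that the method returns a path.

Here $A_j=M_j^{-s/d+o(1)}$, so (13) gives the exponent $2d/(d+2s)$. The same embedding with singleton systems gives the exponent 1.

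*Integer recourse.* Let $\rho$ vanish outside $[0,1)$ and take the Thue–Morse signs on $2^d$ equal subintervals of $[0,1)$. By Prouhet's identity, $\rho$ is orthogonal to polynomials of degree below $d$. So is its autocorrelation $\bar\rho$.

Let $\Theta\in\mathbb{R}^d$ have a smooth, rotation-invariant, compactly supported density, and let $\Lambda$ be a large integer. For $i\in\Lambda\{1,\dots,R\}^d$ put $\phi_i:=\rho(\Theta^\top i-\beta)$. Here $\beta$ is independent of $\Theta$ and uniform on an interval $I$ with integer endpoints. We take $I$ of length comparable to $\Lambda R$ and containing every possible interval $[\Theta^\top i-2,\Theta^\top i+1]$.

These functions have mean zero and $\kappa=1/|I|$. Taylor expansion of the one-dimensional marginal density of $\Theta$ gives

$$|\langle\phi_i,\phi_k\rangle|=\kappa\,\big|\mathbb{E}\,\bar\rho(\Theta^\top(i-k))\big|\le C\kappa\,|i-k|^{-d-1}.$$

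Fix $\Lambda$, independently of $R$, so that the sum of these terms over $k\ne i$ is at most $\kappa/20$. Now round $\Theta$ to $\mathbb{Z}^d/r$ and $\beta$ to $(\mathbb{Z}+\frac12)/r$, where $r$ is a large multiple of $2^d$. The means and norms are unchanged, and the sums stay below $\kappa/10$. We obtain a system with $M=R^d$ and $\kappa$ of order $M^{-1/d}$. After rounding, $\rho(\Theta^\top x-\beta)$ is constant for $x$ near each grid point.

Place a rescaled copy of the grid inside each node's cube. Give its children small disjoint cubes inside these neighborhoods of constancy, and let $K$ be the Cantor set of path points. For the scenario $(v,\xi)$, let the cost be the rescaled $-\rho(\Theta^\top x-\beta)$ inside the cube of $v$ and zero outside. On $K$ this is (11) with $A_j=1$, so (13) gives the exponent $2d/(d+1)$.

It remains to put this cost in the form (9). It is constant on the open cells of an arrangement of $2d+2^d+1$ hyperplanes, and it is locally constant at points of $K$. Let $Y$ consist of unit vectors indexed by sign patterns, and let $T$ list both normals of each hyperplane. Each column of $W$ enforces the inequalities of its pattern and relaxes the others by a large constant. Let $\tilde c$ list the values on the cells, with value 1 for empty cells, and let $c=0$.

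For fixed $T$, use singleton systems, with each child's cube in the interior of its parent's. Let the cost of $(v,\xi)$ be minus the indicator of the cube of child $\xi$. The same representation then needs only coordinate normals. □

## 6 Conclusion

For bounded costs with polynomial uniform covering numbers, the exponent 2 is exceptional among the densities relative to any reference distribution. For sufficiently smooth costs, the rate $O(\epsilon^{-1}\log\delta^{-1})$ holds for almost every density. This makes precise Armbruster's suggestion that the rate is common. The suggestion also has a limit: for costs that are $s$-smooth in $x$, exponent 1 is guaranteed almost everywhere exactly when $s\ge d/2$.

Our results do not certify a particular distribution, and their constants depend on the density. They also say nothing about shy families. For example, cube-root asymptotics for discontinuous costs (Kim and Pollard, 1990) correspond to exponent $3/2$ under smooth densities. This is consistent with corollary 6, because smooth densities are shy in $L^\infty$ of Lebesgue measure.

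The lower bounds use specially constructed programs and hold along a sequence of accuracies. The powers of the logarithm in theorem 4 have not been optimized, and we do not know whether (6) holds for $d/2<s\le d$.

## Appendix: Proofs of Theorems 3 and 4

Here $\|\cdot\|$ is the norm of $L^2(P_0)$, $P_n$ is the empirical measure, and $C$ and $c$ are constants that may change from line to line. For any $p\in L^\infty(P_0)$, of either sign, put

$$f[p](x):=\int F_x\,p\,dP_0,\qquad S_p(\epsilon):=\{x:f[p](x)<\inf f[p]+\epsilon\}.$$

For a density, $f$ is a positive multiple of $f[p]$, and the $L^2(P)$ norm is at most a multiple of $\|\cdot\|$.

Let $D_p(\epsilon)$ be the diameter of $\{F_x:x\in S_p(\epsilon)\}$ in $L^2(P_0)$. Let $\Gamma_p(\epsilon)$ be its Gaussian width, that is, the supremum over its finite subsets of the expected maximum of the isonormal process. The condition $x\in S_p(\epsilon)$ is open in $p$, so both quantities are lower semicontinuous in $p$. The exceptional sets below are therefore Borel. Neither quantity changes if $K$ is replaced by a countable subset whose costs are dense in $L^2(P_0)$. We make this replacement when applying lemma 2.

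*Proof of theorem 3.* We first factor the cost. Let $y\in[0,1]^r$ be the variable in which $F$ is smooth, let $z$ be the other variable, and fix $t$ with $r<t<s$. After multiplying by a smooth cutoff equal to 1 on $[0,1]^r$, we may regard $F$ as periodic in $y$.

Expand $F$ in the real trigonometric basis $(e_k)$, and let $\lambda_k$ be one plus the norm of the frequency of $e_k$. Since $C^s$ embeds in the Sobolev space $H^t$, we have $\sum\lambda_k^{2t}\hat F_k(z)^2\le C$. Also $\sum\lambda_k^{-t}<\infty$. Put

$$\phi_k(y):=\lambda_k^{-t/2}e_k(y),\qquad\chi_k(z):=\lambda_k^{t/2}\hat F_k(z).$$

Then $F=\langle\phi(y),\chi(z)\rangle$, and both factors are bounded in $\ell^2$.

Both random series $\langle g,\phi(y)\rangle$ and $\langle g,\chi(z)\rangle$ converge uniformly almost surely and have integrable suprema. For $\chi$ this follows from the Cauchy–Schwarz bound

$$\sum_{k\ge k_0}|g_k\chi_k(z)|\le C\Big(\sum_{k\ge k_0}g_k^2\lambda_k^{-t}\Big)^{1/2}.$$

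The map $\phi$ is Hölder continuous into $\ell^2$, because $t>r$. For $\phi$ the claim thus follows from Dudley's entropy bound and the Itô–Nisio theorem (Ledoux and Talagrand, 1991).

Rename the factors so that $F(x,\omega)=\langle a(x),\psi(\omega)\rangle$. Let $h:=\langle g,\psi\rangle$, whose law on $L^\infty(P_0)$ is tight, and let $\Sigma:=\int\psi\otimes\psi\,dP_0$. Then

$$f[p+h](x)=f[p](x)+\langle g,\Sigma a(x)\rangle,\qquad|\Sigma^{1/2}(a(x)-a(x'))|=\|F_x-F_{x'}\|.$$

By lemma 2, for every $p$ we have $\sup_\epsilon\Gamma_{p+h}(\epsilon)^2/\epsilon<\infty$ almost surely. Hence almost every density satisfies

$$\Gamma_p(\epsilon)+D_p(\epsilon)\le C\sqrt\epsilon\qquad\text{for all }\epsilon>0. \tag{14}$$

Fix such a density. Let $Z_\epsilon$ be the supremum of $|(P_n-P)(F_x-F_{x'})|$ over all $x,x'$ with excess cost below $2\epsilon$. The costs are separable in the uniform norm, so this is a countable supremum.

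Bernstein's inequality, generic chaining and the majorizing measure theorem (Talagrand, 2014, theorems 2.2.23 and 2.4.1) give

$$\mathbb{E}\,Z_\epsilon\le\frac{C\,\Gamma_p(C\epsilon)}{\sqrt n}+\frac Cn\int_0^\infty\log\mathcal N_\infty(\eta)\,d\eta,$$

where $\mathcal N_\infty$ is the covering number of $\{F_x\}$ in the uniform norm. As $\eta\to0$, the integrand is $O(\log\eta^{-1})$ in the first case and $O(\eta^{-m/s})$ in the second. So the integral is finite in both.

Talagrand's inequality (Massart, 2000) states that, with probability at least $1-e^{-u}$,

$$Z_\epsilon\le2\,\mathbb{E}\,Z_\epsilon+C\big(\sqrt{vu/n}+u/n\big),$$

where $v$ bounds the variances of the differences $F_x-F_{x'}$. By (14) we may take $v=C\epsilon$. Therefore $\Pr[Z_\epsilon\ge\epsilon/2]\le e^{-cn\epsilon}$ once $n\epsilon\ge C$.

If the excess cost of $x_n$ lies in $[\epsilon,2\epsilon)$, comparison with a point of excess cost below $\epsilon/4$ gives $Z_\epsilon\ge3\epsilon/4-1/n\ge\epsilon/2$. Summing over the scales $2^j\epsilon$ gives $\Pr[f(x_n)-z^*\ge\epsilon]\le2e^{-cn\epsilon}$ for $n\epsilon\ge C$. This proves (6). □

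For theorem 4 we use one approximate factorization at each scale. Building a random perturbation from approximating subspaces follows Hunt and Kaloshin (1999). Here the perturbation must also be bounded, which the next lemma makes possible.

**Lemma 9.** *Assume (W) with $\alpha\le1/2$. For every $J\ge1$ there is a finite-dimensional measurable map $\psi$ with $|\psi(\omega)|\le1$ such that, for all $x$,*

$$\min_a\big\{\|F_x-\langle a,\psi\rangle\|^2+2^{-J}|a|^2\big\}\le CJ^32^{-2\alpha J}. \tag{15}$$

*Proof.* First fix any $Q$. For $0\le j\le J$, let $H_j$ be the subspace given by (W) with $k=2^j$. Let $B_j$ be the orthogonal complement of $H_0+\dots+H_{j-1}$ in $H_0+\dots+H_j$. Then $\dim B_j\le2^j$, and the projection of $F_x$ on $B_j$ has norm at most $C2^{-\alpha j}$.

Multiply an orthonormal basis of each $B_j$ by $(2^j(J+1))^{-1/2}$, and list all these functions as $\psi^Q$. Then $\mathbb{E}_Q|\psi^Q|^2\le1$. Each $F_x$ is within $C2^{-\alpha J}$ in $L^2(Q)$ of some $\langle a,\psi^Q\rangle$ with

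$$|a|^2\le C(J+1)\sum_{j\le J}2^{(1-2\alpha)j}\le CJ^22^{(1-2\alpha)J}.$$

Now put $\Omega_0:=\Omega$. For $i<J$ define

$$Q_i:=P_0(\cdot\mid\Omega_i),\qquad\Omega_{i+1}:=\{\omega\in\Omega_i:|\psi^{Q_i}(\omega)|^2>2\},$$

stopping if a null set is reached. Markov's inequality gives $P_0(\Omega_i)\le2^{-i}$. Let $\psi$ concatenate the maps $2^{-1/2}\psi^{Q_i}\mathbf 1_{\Omega_i\setminus\Omega_{i+1}}$, so that $|\psi|\le1$.

Concatenate the corresponding coefficient vectors and multiply by $\sqrt2$. The result satisfies $|a|^2\le CJ^32^{(1-2\alpha)J}$. Its squared error is at most $C\sum_i2^{-i}2^{-2\alpha J}+C2^{-J}\le C2^{-2\alpha J}$. □

The next lemma is a standard symmetrization bound.

**Lemma 10.** *Assume (C), and let $L:=\log(2n/\delta)$. With probability at least $1-\delta$, every difference $\Delta=F_x-F_y$ satisfies*

$$|(P_n-P)\Delta|\le C\big(\sqrt{P\Delta^2\,L/n}+L/n\big).$$

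*Proof.* Let $P_n'$ be an independent copy of $P_n$. The functions $\Delta$ and $\Delta^2$ have a $1/n$-net in $L^2((P_n+P_n')/2)$ of size polynomial in $n$. Swap paired observations at random and apply Hoeffding's inequality on this net. Outside an event of probability $\delta/2$, every such function $u$ satisfies

$$|(P_n-P'_n)u|\le C\sqrt{(P_n+P'_n)u^2\,L/n}+C/n.$$

Taking $u=\Delta^2$ gives $P_n\Delta^2\le C(P'_n\Delta^2+L/n)$. Taking $u=\Delta$ then gives

$$|(P_n-P'_n)\Delta|\le C\big(\sqrt{P'_n\Delta^2\,L/n}+L/n\big). \tag{16}$$

Suppose some $\Delta$ violates the lemma with a sufficiently large constant. With conditional probability at least $1/2$, both $P'_n\Delta^2\le4P\Delta^2$ and $|(P'_n-P)\Delta|\le2\sqrt{P\Delta^2/n}$ hold. In that case (16) fails. So a violation has probability at most $\delta$. □

*Proof of theorem 4.* For each $J$ take $\psi^J$ from lemma 9 and an independent standard normal vector $g^J$. Let $h_J$ be $J^{-2}$ times the truncation of $\langle g^J,\psi^J\rangle$ to $[-2\sqrt J,2\sqrt J]$. Each $h_J\in L^\infty(P_0)$ is a continuous function of $g^J$, and $\|h_J\|_\infty\le2J^{-3/2}$. So $h:=\sum_Jh_J$ has a tight law.

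Fix $p\in L^\infty(P_0)$ and $J$, and drop the superscript $J$. Put

$$\Sigma:=\int\psi\psi^\top dP_0+2^{-J}I,\qquad a(x):=\Sigma^{-1}\int F_x\psi\,dP_0.$$

Then $a(x)$ is the minimizer in (15), so

$$|a(x)|\le CJ^{3/2}2^{(1/2-\alpha)J},\qquad\|F_x-\langle a(x),\psi\rangle\|^2\le CJ^32^{-2\alpha J}. \tag{17}$$

This minimizer is linear in $F_x$. Comparing it with $a=0$ for the function $F_x-F_y$ gives $|a(x)-a(y)|\le2^{J/2}\|F_x-F_y\|$. By (C), the set $a(K)$ can be covered by $\max\{1,(C2^{J/2}/r)^\nu\}$ balls of radius $r$. Dudley's bound and (17) now give

$$\mathbb{E}\sup_x|\langle g,a(x)\rangle|\le w_J:=CJ^22^{(1/2-\alpha)J}.$$

If $h_J$ were not truncated, the objective $f[p+h]$ would be

$$\tilde f(x)=f[p+h-h_J](x)+\langle g,J^{-2}\Sigma a(x)\rangle.$$

Since $|\psi|\le1$, the normal tail bound gives $\mathbb{E}\sup_x|\tilde f(x)-f[p+h](x)|\le Ce^{-2J}$. Put $\epsilon_J:=2^{-(1/2+\alpha)J}$, which is at least $2^{-J}$. Except with probability $C2^Je^{-2J}$, every point of $S_{p+h}(\epsilon_J)$ satisfies $\tilde f(x)<\inf\tilde f+3\epsilon_J$.

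Condition on the other scales, and apply lemma 2 to $\tilde f$ with the operator $J^{-2}\Sigma$ and $\lambda=J^2w_J$. Except with further probability $40/J^2$, all $x,y\in S_{p+h}(\epsilon_J)$ satisfy

$$\|\langle a(x)-a(y),\psi\rangle\|^2\le|\Sigma^{1/2}(a(x)-a(y))|^2\le6\pi J^4w_J\epsilon_J\le CJ^62^{-2\alpha J}.$$

Together with (17), this gives $D_{p+h}(\epsilon_J)^2\le CJ^62^{-2\alpha J}$.

The failure probabilities are summable, so almost surely this bound holds for all large $J$. Note that $2^{-2\alpha J}=\epsilon_J^{2-\theta}$ and that $D_{p+h}$ is bounded and monotone. Hence, almost surely,

$$\sup_{0<\epsilon\le1/2}\frac{D_{p+h}(\epsilon)^2}{\epsilon^{2-\theta}\log^6\epsilon^{-1}}<\infty.$$

Since $p$ was arbitrary, (7) holds outside a shy set.

Finally, fix a density satisfying (7), and suppose $e:=f(x_n)-z^*\ge\epsilon$. Choose $y$ with $f(y)<z^*+\epsilon/2$, and put $\Delta:=F_{x_n}-F_y$ and $H:=\epsilon^{-\theta}\log^6\epsilon^{-1}$. Then $P\Delta^2\le Ce^2H$. This follows from (7) at accuracy $2e$, or from boundedness if $2e>1/2$. On the event of lemma 10,

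$$\frac e2-\frac1n\le(P-P_n)\Delta\le C\Big(e\sqrt{\frac{HL}n}+\frac Ln\Big).$$

Because $\theta\ge1$, this is impossible once $n/L$ exceeds a large multiple of $H$. That is the case for all $n\ge CH\log(1/(\epsilon\delta))$, which proves (8). □
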